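\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\erf}{\operatorname{erf}}

\title{Collapse and Refine without Log-Sobolev Inequalities:\\
A Short Proof of Diffusion Learning on Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang et al.\ proved that a two-layer network trained by annealed mean-field Langevin dynamics converges to the denoiser of manifold-supported data, and so learns an approximate projection onto the manifold. From this dimensional-collapse theorem they derived a generalization bound and an end-to-end sampling guarantee. We give shorter proofs of all three results. The free energy is monotone, so convergence needs to be checked only along one sequence of times. Along a suitable sequence, the Poincar\'e inequality on a cube replaces both the log-Sobolev inequality and the tracking of regularized optima. The geometric estimates follow from one integration by parts, and a second-moment bound on the regression labels replaces the spectral analysis. The shorter arguments also give more: the threshold on the annealing constant disappears, the statistical error improves from $n^{-1}h^{-2-k/(k+2)}$ to $n^{-1}h^{-2}$, and the sampling exponent improves from $1/(k+6)$ to $1/\max\{k+4,6\}$.
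\end{abstract}

\section{Introduction}

A diffusion model learns a distribution by learning to remove Gaussian noise from its samples. When the data lie on a $k$-dimensional manifold in $\R^d$ and the noise variance $h$ is small, the optimal denoiser is close to the nearest-point projection. Huang et al.~\cite{huang} turn this observation into a provable two-stage procedure. Their dimensional-collapse theorem \cite[Theorem~4.2]{huang} shows that annealed training finds the denoiser. They then bound the error of a random-feature fit to the remaining score \cite[Theorem~4.3]{huang} and the Wasserstein error of the resulting sampler \cite[Theorem~4.4]{huang}.

The main obstacle in the collapse theorem is that the neurons are unbounded in their weights, so the usual bounded-perturbation argument for a log-Sobolev inequality does not apply directly. The proof in~\cite{huang} obtains such an inequality by passing to a convex envelope. It then constructs approximating networks of finite entropy and shows that the flow follows the optimal regularized value as the temperature falls. This controls the flow at every time, whereas the theorem concerns only a limit. We therefore ask:

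\emph{How much of this machinery is needed to prove that denoising-based training learns the manifold and the distribution on it?}

We show that most of it can be removed (Table~\ref{tab:compare}). Our theorems carry the same numbers as the theorems of~\cite{huang} that they imply. We make three contributions.

\begin{itemize}[leftmargin=*]
\item \textbf{Convergence.} The energy identity supplies times at which both the entropy penalty and the dissipation are negligible. At those times the average neuron is asymptotically as good as any fixed neuron, and a weak limit of the residuals then shows that the loss tends to zero. The argument works for every annealing constant $\Gamma>0$.

\item \textbf{Generalization.} The regression labels are bounded by $O(1/h)$, but their second moment is also only $O(1/h)$. With this estimate, a basic ridge regression argument beats the earlier bound, and needs no assumption on Laplace--Beltrami eigenvalues or on the projected density.

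\item \textbf{Sampling.} The high-noise estimator is the exact score of a smoothed empirical measure. We compare distributions at the single switching time, and never estimate the high-noise score error.
\end{itemize}

\begin{table}[h]
\centering\small
\caption{Ingredients of the two proofs, omitting steps that they share.}
\label{tab:compare}
\begin{tabular}{p{0.15\textwidth}p{0.46\textwidth}p{0.29\textwidth}}
\toprule
Step & Huang et al.~\cite{huang} & This paper\\
\midrule
Geometry & Morse coordinates and a Laplace expansion with $C^1$ remainder & Integration by parts\\
Equilibration & Convex envelope, Bakry--\'Emery, Holley--Stroock & Poincar\'e inequality on a cube\\
Annealing & Optimality-gap inequality, derivative of the optimal value, tracking inequality & Choice of a subsequence\\
Expressivity & Construction of finite-entropy approximants & Comparison with single neurons\\
Regression & Eigenvalue bounds, effective dimension, Gaussian quadratic forms & Second moment of the label\\
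High noise & Ratio-estimator bound at every noise level & Variance at one noise level\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\textbf{Collapse and Refine.}
The model, the estimators and the three guarantees are due to~\cite{huang}, which contains the only earlier proofs that we know. We use none of its results as a black box, but we keep several of its steps and prove them again. In Stage~1 these are the regularity estimate for the flow, the entropy bound on moments, and a Fourier argument in the style of Cybenko~\cite{cybenko}. Afterwards they are the transfer between noise levels, the Monte Carlo comparator, the covering argument, and the passage from low-noise risk to Wasserstein error. We do not reprove its pointwise score expansion, finite-width approximation lemma, high-noise score bound or curvature-corrected variant, since the three theorems do not need them.

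\textbf{Mean-Field Dynamics and Annealing.}
Dissipation and compactness give qualitative convergence at a fixed temperature~\cite{mei,hu}. Rates were obtained in~\cite{nitanda,chizat} from log-Sobolev inequalities for the proximal Gibbs measure, and Chizat~\cite{chizat} developed the annealing argument followed in~\cite{huang}. Our comparison measure is the proximal Gibbs measure restricted to a cube. For a fixed potential, annealing through Poincar\'e inequalities goes back to Holley, Kusuoka and Stroock~\cite{hks}. Noncompact spaces were treated by weak Poincar\'e inequalities in~\cite{zitt} and by localization in~\cite{fournier}. Our localization is in that spirit. It is short here because the cooling term of the energy identity already controls the mass outside the cube.

\textbf{Geometry and Statistics of Denoising.}
The mean-curvature correction to the denoiser also appears in~\cite{liyao}. Rawal~\cite{rawal} uses a manifold Stein identity in tubular coordinates to expand the tangential denoising target, and shows that this target has variance of order $1/h$. We apply a Stein identity to a factorization of the projection error, which avoids coordinates. Our ridge argument is of the standard kind for random features~\cite{rudi}. The $\chi^2$ method for smoothed empirical measures is from~\cite{goldfeld}, and the use of Girsanov's theorem for diffusion samplers is as in~\cite{chen}.

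\section{The Two-Stage Framework}

\subsection{Preliminaries}

\textbf{Data distribution.}
Let $\M\subset B(0,R)\subset\R^d$ be a compact smooth $k$-dimensional submanifold without boundary. The data point $Z$ has a positive density $p_0\in C^1(\M)$; in~\cite{huang} the density is $C^4$. We write $T_z$ and $N_z$ for the orthogonal projections onto the tangent and normal spaces at $z$, and $H(z)=\sum_i\mathrm{II}_z(e_i,e_i)$ for the trace of the second fundamental form. Let $\Pi$ be a measurable nearest-point map onto $\M$. By the tubular neighborhood theorem, there is $\tau>0$ such that $\Pi$ is smooth at distance less than $\tau$ from $\M$, and $\Pi(z+\nu)=z$ for normal vectors with $\|\nu\|<\tau$. Put $\mathcal T=\{x:\operatorname{dist}(x,\M)\le\tau/8\}$.

\textbf{Diffusion process.}
For $h\in(0,1)$, let $\alpha=\sqrt{1-h}$ and $X=\alpha Z+\sqrt h\,\varepsilon$, where $\varepsilon\sim\mathcal N(0,I_d)$ is independent of $Z$. Differentiating the density $p_h$ of $X$ gives the denoiser
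\[
D_h(x):=x+h\nabla\log p_h(x)=\E[\alpha Z\mid X=x],\qquad \|D_h(x)\|\le R .
\]
Since $\|X-Z\|\le hR+\sqrt h\|\varepsilon\|$, we have
\begin{equation}\label{eq:basic}
\E\|X-Z\|^2\le Ch,\qquad
\mathbb P(X\notin\mathcal T)\le(8/\tau)^6\,\E\|X-Z\|^6\le Ch^3 .
\end{equation}

\textbf{Notation.}
The norm $\|\cdot\|$ is Euclidean or Frobenius, while $\|\cdot\|_h$ and $\langle\cdot,\cdot\rangle_h$ refer to $L^2(p_h;\R^d)$. Constants $C$ and the threshold $h_0\le1/2$ depend only on $\M\subset\R^d$, $p_0$, $R$ and the feature and covering constants introduced below. In Appendices~\ref{app:flow} and~\ref{app:neurons} the noise level is fixed, and $C$ may also depend on it and on the parameters of the flow.

\subsection{The Denoiser near the Manifold}

The leading correction to the projection is described by the bounded field
\[
r_0(z)=\nabla_\M\log p_0(z)+\tfrac12H(z)-\tfrac12N_zz,\qquad z\in\M .
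\]
The following proposition contains all the geometry that we need.

\begin{proposition}\label{prop:geometry}
For $0<h\le h_0$,
\begin{equation}\label{eq:geometry}
\sup_{x\in\mathcal T}\|D_h(x)-\Pi(x)\|\le Ch,\qquad
\E\bigl\|D_h(X)-\Pi(X)-h\,\E[r_0(Z)\mid X]\bigr\|^2\le Ch^3 .
\end{equation}
\end{proposition}

\subsection{The Collapse-and-Refine Procedure}

\textbf{Stage 1: Learning the projection.}
For $\xi=(w,b)\in\R^{d+1}$, define the neuron $\phi_\xi(x)=w\erf(w^\top x+b)$. Its output weight $a$ is frozen and equals $A$ or $-A$ with equal probability, where $A>0$. A parameter law is thus a pair $q=(q^A,q^{-A})$ of probability measures on $\R^{d+1}$. The network, its loss and its alignment risk are
\[
P_q=\frac12\sum_{a=\pm A}a\int\phi_\xi\,dq^a,\qquad
J(q)=\frac12\|P_q-D_h\|_h^2,\qquad
F(q)=\frac12\|P_q-\Pi\|_h^2 .
\]
Training starts from $q_0^a=\gamma:=\mathcal N(0,\sigma_0^2I_{d+1})$ and runs at a positive $C^1$ temperature $\lambda(s)$. With
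\[
e_s=P_{q_s}-D_h,\qquad
\zeta_s^a(\xi)=a\langle e_s,\phi_\xi\rangle_h,\qquad
V_s^a(\xi)=\frac{\zeta_s^a(\xi)}{\lambda(s)}+\frac{\|\xi\|^2}{2\sigma_0^2},
\]
the flow of~\cite{huang} reads
\begin{equation}\label{eq:flow}
\partial_sq_s^a=\lambda(s)\,\nabla\cdot\bigl(q_s^a\nabla V_s^a+\nabla q_s^a\bigr).
\end{equation}
As there, its solution is the law of the associated McKean--Vlasov diffusion.

\textbf{Stage 2: Fitting the residual.}
Run Stage~1 at a noise level $h_1$ until time $s$, and freeze $P=\operatorname{Proj}_{B(0,R)}P_{q_s}$. Draw $m$ independent pairs $\omega_j=(v_j,b_j)$ from a law $\rho$ whose $v$-marginal is $\mathcal N(0,I_d)$. Define the feature vector
\[
\psi(x)=m^{-1/2}\bigl(\sigma(v_j^\top P(x)+b_j)\bigr)_{j\le m},
\qquad |\sigma|\le\kappa,\quad|\sigma'|\le L_\sigma,
\]
where $\kappa>0$. At noise level $h$ the label is $Y=(\alpha Z-P(X))/h$. From $n$ fresh independent copies of $(Z,\varepsilon)$, compute
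\begin{equation}\label{eq:ridge}
\widehat U_h=\arg\min_{U\in\R^{d\times m}}\frac1n\sum_{i=1}^n\|U\psi(X_i)-Y_i\|^2+h\|U\|^2 .
\end{equation}
The score model is $s_U(x)=-(x-P(x))/h+U\psi(x)$. Its risk is
\[
\mathcal R_h(U):=\|s_U-\nabla\log p_h\|_h^2=\|U\psi-f_h\|_h^2,
\qquad f_h:=\frac{D_h-P}{h},
\]
and $f_h(X)=\E[Y\mid X]$.

\section{Theoretical Analysis}

We state the guarantees in the order of the procedure. Appendix~\ref{app:proofs} contains the proofs.

\subsection{Stage 1: Dimensional Collapse}

Define the entropy, the free energy and the relative Fisher information by
\[
K=\frac12\sum_a\KL(q_s^a\|\gamma),\qquad
\mathcal E=J(q_s)+\lambda K,\qquad
I=\frac12\sum_a\int\|\nabla(\log q_s^a+V_s^a)\|^2\,dq_s^a .
\]
The flow exists for all time, and $\mathcal E$ is locally absolutely continuous on $(0,\infty)$ with
\begin{equation}\label{eq:energy}
\mathcal E'=-\lambda^2I+\lambda'K .
\end{equation}
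These routine facts are checked in Appendix~\ref{app:flow}. We allow any schedule such that
\begin{equation}\label{eq:schedule}
\lambda'<0,\qquad\lambda(s)\to0,\qquad
e^{c/\lambda(s)^2}\lambda'(s)\to0\quad\text{for every }c>0 .
\end{equation}
This includes $\lambda(s)=(1+\log(1+s)/\Gamma)^{-\vartheta}$ for all $\Gamma>0$ and $0<\vartheta<1/2$, because then $|\lambda'|=O(1/s)$ and $e^{c/\lambda^2}=s^{o(1)}$. The schedule of~\cite{huang} has $\vartheta=1/3$ and $\Gamma$ above a threshold.

\begin{lemma}[Comparison with a fixed neuron]\label{lem:neurons}
Under~\eqref{eq:schedule}, there is a sequence of times $s\to\infty$ along which $\lambda K\to0$ and, for $a=\pm A$ and every fixed $\xi_0\in\R^{d+1}$,
\[
\int\zeta_s^a\,dq_s^a\le\zeta_s^a(\xi_0)+o(1).
\]
\end{lemma}

Neurons can be made arbitrarily large, so the lemma forces a weak limit of the residuals to be orthogonal to every threshold field $w\operatorname{sign}(w^\top x+b)$. This is enough to identify the limiting loss.

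\begin{theorem}[Dimensional collapse]\label{thm:collapse}
For every $h\in(0,1)$ and every schedule satisfying~\eqref{eq:schedule}, we have $J(q_s)\to0$. If $h\le h_0$, then for all $s\ge0$,
\[
F(q_s)\le2J(q_s)+C_{\mathrm{geom}}h^2,\qquad C_{\mathrm{geom}}=1+\E\|r_0(Z)\|^2 .
\]
In particular, $\limsup_{s\to\infty}\E\|P_{q_s}(X)-\Pi(X)\|\le\sqrt{2C_{\mathrm{geom}}}\,h$.
\end{theorem}

\subsection{Stage 2: Residual Estimation on the Manifold}

From now on the schedule satisfies~\eqref{eq:schedule}. We keep the representation hypothesis of~\cite{huang}: for some measurable $c:\R^{d+1}\to\R^d$ with $\|c\|\le B$,
\begin{equation}\label{eq:source}
r_0(z)=\int c(\omega)\,\sigma(v^\top z+b)\,\rho(d\omega),\qquad z\in\M .
\end{equation}
We state the bound for a range of noise levels that share one Stage-1 map, since the sampler needs this.

\begin{theorem}[Stage-2 generalization]\label{thm:refine}
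Assume~\eqref{eq:source}. Let $0<h_-\le h_*\le h_0$, run Stage~1 at $h_1=h_-^{3/2}$, and fix any training time $s$ above a finite threshold that does not depend on $m,n,\delta$. Suppose $h\in[h_-,h_*]$, $\delta\in(0,1)$, and
\[
m\ge\frac Ch\log\frac{16}\delta,\qquad n\ge\frac{C\kappa^2}h\log\frac{16m}\delta .
\]
Then, with probability at least $1-\delta$ over the features and the sample,
\[
\mathcal R_h(\widehat U_h)\le C\Bigl(h+\frac{\log(16/\delta)}{nh^2}\Bigr).
\]
\end{theorem}

Taking $h_-=h_*=h$ gives \cite[Theorem~4.3]{huang}, whose statistical term is larger by the factor $h^{-k/(k+2)}$. As in that theorem, the constant may depend on $d$.

\subsection{End-to-End Sampling Guarantee}

We use the sampler and the structural assumptions of~\cite{huang}. A linear subspace $E\supset\M$ is known, with $\dim E\le g(k)$ and orthogonal projection $Q$. For $0<\epsilon\le1$, the manifold is covered by $A_{\mathrm{cov}}\epsilon^{-k}$ balls of radius $\epsilon$. Both stages are run inside $E$, where~\eqref{eq:source} is assumed. All constants now refer to this reduced problem, and so do not involve $d$.

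Let $h(t)$ be the noise schedule, with $\beta(t)=h'(t)/(1-h(t))>0$. For $t_{\min}<t_{\max}<T$, write $h_-=h(t_{\min})$, $h_*=h(t_{\max})$ and $h_T=h(T)<1$. The sampler starts from $\mathcal N(0,h_TI_d)$ and runs the reverse SDE, which has drift $\beta(t)(x/2+\widehat s(x,t))$ and diffusion coefficient $\sqrt{\beta(t)}$.

\textbf{High noise.} On $(t_{\max},T]$ it uses $\widehat s=\nabla\log\widehat p_{h(t)}$. Here $\widehat p_h$ is defined like $p_h$, with $p_0$ replaced by the empirical law of $n$ further independent data points. This is the sample-attention score of~\cite{huang}.

\textbf{Low noise.} On $[t_{\min},t_{\max}]$ it uses $\widehat s(x,t)=s_{\widehat U_h}(Qx)-(x-Qx)/h$ with $h=h(t)$. The same features and the same $n$ pairs $(Z_i,\varepsilon_i)$ serve for all $h$.

\textbf{Output.} The final state is mapped to $\Theta(x)=\operatorname{Proj}_{B(0,R)}(Qx/\sqrt{1-h_-})$, whose law is $p_{\mathrm{gen}}$.

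\begin{theorem}[End-to-end sampling]\label{thm:sample}
Let $\delta\in(0,1)$, $n\ge3$, $h_*\le h_0$, $h_-=h_*/2$ and $(1-h_T)R^2/h_T\le h_*^2$. Suppose
\begin{equation}\label{eq:sizes}
nh_*^3\ge\log n,\qquad n\delta h_*^{2+k/2}\ge1,
\end{equation}
and take $m\ge(C/h_-)\log(16n/h_-^3)$ and $n\ge(C\kappa^2/h_-)\log(16mn/h_-^3)$. Run Stage~1 as in Theorem~\ref{thm:refine}. Then, with probability at least $1-\delta$,
\[
W_2(p_0,p_{\mathrm{gen}})\le C\sqrt{h_*}.
\]
\end{theorem}

When $n\delta/\log n$ is large, the choice $h_*=(\log n/(n\delta))^{2/(k+6)}$ satisfies $h_*\le h_0$ and~\eqref{eq:sizes}. It gives the bound $C(\log n/(n\delta))^{1/(k+6)}$ of \cite[Theorem~4.4]{huang}. The conditions still hold when $k+6$ is replaced by $\max\{k+4,6\}$, which gives a faster rate for the same construction.

\section{Conclusion}

The three collapse-and-refine guarantees follow from short arguments that use no log-Sobolev inequality, Laplace expansion or spectral geometry. The main simplification is to use both negative terms in the energy identity. One confines the neurons to a cube along a sequence of times, and the other brings them to equilibrium inside it. Like the original theorem, ours concerns the population flow and gives no bound on the training time.

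\begin{thebibliography}{99}\small

\bibitem{huang} W.~Huang, A.~Han, M.~Bai, H.~Zhou, Q.~Zhang, T.~Suzuki and K.~Fukumizu. Provably learning diffusion models under the manifold hypothesis: Collapse and refine. arXiv:2605.20235, 2026.

\bibitem{ags} L.~Ambrosio, N.~Gigli and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2nd edition, 2008.

\bibitem{bkrs} V.~I. Bogachev, N.~V. Krylov, M.~R\"ockner and S.~V. Shaposhnikov. \emph{Fokker--Planck--Kolmogorov Equations}. AMS, 2015.

\bibitem{chen} S.~Chen, S.~Chewi, J.~Li, Y.~Li, A.~Salim and A.~R. Zhang. Sampling is as easy as learning the score. \emph{ICLR}, 2023.

\bibitem{chizat} L.~Chizat. Mean-field Langevin dynamics: Exponential convergence and annealing. \emph{TMLR}, 2022. arXiv:2202.01009.

\bibitem{cybenko} G.~Cybenko. Approximation by superpositions of a sigmoidal function. \emph{Math. Control Signals Systems} 2, 1989.

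\bibitem{fournier} N.~Fournier and C.~Tardif. On the simulated annealing in $\R^d$. arXiv:2003.06360, 2020.

\bibitem{goldfeld} Z.~Goldfeld, K.~Greenewald, Y.~Polyanskiy and J.~Weed. Convergence of smoothed empirical measures with applications to entropy estimation. arXiv:1905.13576, 2019.

\bibitem{hks} R.~Holley, S.~Kusuoka and D.~Stroock. Asymptotics of the spectral gap with applications to the theory of simulated annealing. \emph{J. Funct. Anal.} 83, 1989.

\bibitem{hu} K.~Hu, Z.~Ren, D.~\v Si\v ska and \L.~Szpruch. Mean-field Langevin dynamics and energy landscape of neural networks. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 57, 2021.

\bibitem{liyao} R.~Li and Z.~Yao. Curvature-driven manifold fitting under unbounded isotropic noise. arXiv:2601.10133, 2026.

\bibitem{mei} S.~Mei, A.~Montanari and P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. \emph{PNAS} 115, 2018.

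\bibitem{nitanda} A.~Nitanda, D.~Wu and T.~Suzuki. Convex analysis of the mean field Langevin dynamics. \emph{AISTATS}, 2022. arXiv:2201.10469.

\bibitem{pinelis} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1994.

\bibitem{rawal} D.~Rawal. Rao-Blackwellized score matching on manifolds. arXiv:2605.25567, 2026.

\bibitem{rudi} A.~Rudi and L.~Rosasco. Generalization properties of learning with random features. \emph{NeurIPS}, 2017.

\bibitem{sznitman} A.-S. Sznitman. Topics in propagation of chaos. Lecture Notes in Mathematics 1464, Springer, 1991.

\bibitem{tropp} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.

\bibitem{zitt} P.-A. Zitt. Annealing diffusions in a slowly growing potential. arXiv:math/0607147, 2006.

\end{thebibliography}

\appendix

\section{Proofs of Main Results}\label{app:proofs}

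Apart from textbook facts, we use three general results. The first only justifies differentiating the entropy, and the other two enter only in Stage~2.

\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item \emph{Entropy chain rule} (\cite[Theorem~7.4.1]{bkrs} and \cite[\S10.1.2, Theorem~10.4.9]{ags}). Let $q_s$ be the law of a solution of $d\xi_s=\mathsf b_s(\xi_s)\,ds+\sqrt{2\lambda(s)}\,d\mathsf B_s$ with $q_0=\gamma$. Suppose $\|\mathsf b_s(\xi)\|\le C(1+\|\xi\|)$ on bounded time intervals. Then $q_s$ has a $W^{1,1}$ density for almost every $s$, and its Fisher information is locally integrable in time. Moreover, $\KL(q_s\|\gamma)$ is locally absolutely continuous on $(0,\infty)$, with derivative $\int\nabla\log(q_s/\gamma)\cdot(\mathsf b_s-\lambda\nabla\log q_s)\,dq_s$.

\item \emph{Bernstein's inequality} \cite[Theorem~3.4]{pinelis}. Let $\overline W$ be the mean of $n$ independent copies of a vector $W$ in a separable Hilbert space, with $\|W\|\le L$. With probability at least $1-2e^{-u}$,
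\[
\|\overline W-\E W\|\le\sqrt{2u\,\E\|W\|^2/n}+4Lu/(3n).
\]

\item \emph{Matrix Chernoff inequality} \cite[Theorem~1.1]{tropp}. Consider $n$ independent copies of a positive semidefinite $m\times m$ matrix with mean $I_m$ and operator norm at most $L$. Their average is $\succeq\frac12I_m$ with probability at least $1-me^{-n/(8L)}$.
\end{enumerate}

\subsection{Proof of Proposition~\ref{prop:geometry}}

\begin{proof}
Fix $x\in\mathcal T$, and put $y=x/\alpha$ and $\ell=h/\alpha^2$. Then $\|y-x\|\le Ch$, so $\operatorname{dist}(y,\M)\le\tau/4$ for small $h$. Write $\E_x$ and $\mathbb P_x$ for conditioning on $X=x$. The conditional density of $Z$ is proportional to $p_0(z)e^{-\|y-z\|^2/(2\ell)}$. By compactness, the ball $B(\Pi(y),\tau/8)$ has $p_0$-mass bounded below, and it lies within distance $3\tau/8$ of $y$. Hence
\begin{equation}\label{eq:posterior}
\mathbb P_x(\|y-Z\|>\tau/2)\le C\exp\Bigl(-\frac{(\tau/2)^2-(3\tau/8)^2}{2\ell}\Bigr)\le Ch^2 .
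\end{equation}

\emph{Integration by parts.}
Let $\widetilde\Pi$ be smooth, compactly supported, and equal to $\Pi$ within distance $\tau/2$ of $\M$. Define the matrix
\[
M(y,z)=\int_0^1\nabla\widetilde\Pi\bigl(y-tT_z(y-z)\bigr)\,dt .
\]
The fundamental theorem of calculus gives
\[
M(y,z)\,T_z(y-z)=\widetilde\Pi(y)-\widetilde\Pi\bigl(z+N_z(y-z)\bigr).
\]
The right side is bounded, and equals $\Pi(y)-z$ whenever $\|y-z\|\le\tau/2$. The rows of $MT_z$ are tangent vector fields in $z$. Applying the divergence theorem on $\M$ to each row gives
\[
\E_x[M(y,Z)T_Z(y-Z)]=-\ell\,\E_xG(y,Z),\qquad
G:=p_0^{-1}\operatorname{div}_z(p_0MT_z).
\]
Together with~\eqref{eq:posterior}, this yields
\begin{equation}\label{eq:stein}
\E_xZ=\Pi(y)+\ell\,\E_xG(y,Z)+O(h^2).
\end{equation}

\emph{The value of $G$ on the diagonal.}
For an orthonormal tangent basis $(e_i)$ at $z$, with derivatives taken in $z$,
\[
G=M\nabla_\M\log p_0+\sum_iM(\partial_{e_i}T_z)e_i+\sum_i(\partial_{e_i}M)e_i .
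\]
We have $\nabla\Pi(z)=T_z$. Differentiating $\Pi(c(t))=c(t)$ twice along a geodesic $c$ therefore gives
$(\partial_{e_i}T_z)e_i=\nabla^2\Pi(z)[e_i,e_i]=\mathrm{II}_z(e_i,e_i)$, a normal vector. At $y=z$ we have $M=T_z$, so the first sum vanishes. Also $\partial_{e_i}(y-tT_z(y-z))=te_i$ there, so the second sum is $\int_0^1tH(z)\,dt$. Thus
\[
G(z,z)=\nabla_\M\log p_0(z)+\tfrac12H(z).
\]

\emph{Rescaling.}
Taylor's formula gives $\alpha\Pi(x/\alpha)=\Pi(x)+hG_1(x)+O(h^2)$, where $G_1(x)=\frac12(\nabla\widetilde\Pi(x)x-\widetilde\Pi(x))$. On $\M$ we have $G_1(z)=-\frac12N_zz$, so $G(z,z)+G_1(z)=r_0(z)$. Both $G_1$ and $G(\cdot,z)$ are Lipschitz on bounded sets, uniformly in $z$. Multiplying~\eqref{eq:stein} by $\alpha$, and using $\alpha\ell=h+O(h^2)$, we obtain
\[
\bigl\|D_h(x)-\Pi(x)-h\,\E_xr_0(Z)\bigr\|\le Ch\bigl(h+\E_x\|x-Z\|\bigr),\qquad x\in\mathcal T .
\]
The first claim follows because $r_0$ and $\mathcal T$ are bounded. Outside $\mathcal T$ the left side is at most $C$. Squaring, integrating and using~\eqref{eq:basic} proves the second claim.
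\end{proof}

\subsection{Existence of the Flow and the Energy Identity}\label{app:flow}

The first two $\xi$-derivatives of $\phi_\xi(x)$ are bounded by
\[
C(1+\|x\|)^2\bigl(1+\|w\|e^{-(w^\top x+b)^2/2}\bigr),
\]
and $(1+\|x\|)^3p_h(x)\le Ce^{-\|x\|^2/(4h)}$. Integrating first in the direction of $w$ cancels the factor $\|w\|$. So the gradient and Hessian of $\xi\mapsto\langle f,\phi_\xi\rangle_h$ are bounded by $C\|f\|_*$, where $\|f\|_*=\sup_x\|f(x)\|/(1+\|x\|)$. Moreover,
\begin{equation}\label{eq:neuron}
\|\phi_\xi(x)\|\le\|\xi\|,\qquad
\|\phi_\xi-\phi_{\xi'}\|_*\le C(1+\|\xi\|)\|\xi-\xi'\| .
\end{equation}
The drift $-\lambda\nabla V^a$ therefore grows at most linearly in $\xi$ and in the first moments of $q$. It is Lipschitz in $(\xi,q)$, for the metric $W_2$, as long as the second moments are bounded. The usual Picard iteration~\cite{sznitman} gives a unique local solution, and Gronwall's inequality for the second moments makes it global.

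Put $\mathsf v^a=-\lambda\nabla(\log q_s^a+V_s^a)$. It\^o's formula for $\phi_{\xi_s}(x)$ and an integration by parts give $\frac d{ds}J=\frac12\sum_a\int\nabla\zeta_s^a\cdot\mathsf v^a\,dq_s^a$. By (F1), $K'=\frac12\sum_a\int\nabla\log(q_s^a/\gamma)\cdot\mathsf v^a\,dq_s^a$. Since $\nabla\zeta_s^a+\lambda\nabla\log(q_s^a/\gamma)=-\mathsf v^a$, identity~\eqref{eq:energy} follows.

\subsection{Proof of Lemma~\ref{lem:neurons}}\label{app:neurons}

\begin{proof}
\emph{Choice of times.}
By~\eqref{eq:energy}, the nonnegative function $\mathcal E$ is nonincreasing, and
\[
\int_1^\infty\frac{|\lambda'|}{\lambda}\Bigl(\frac{\lambda^3I}{|\lambda'|}+\lambda K\Bigr)ds\le\mathcal E(1)<\infty,
\qquad\text{whereas}\qquad
\int_1^\infty\frac{|\lambda'|}{\lambda}\,ds=\infty .
\]
So the bracket tends to zero along some sequence $s\to\infty$, which we take outside the null set in (F1). By~\eqref{eq:schedule}, along this sequence,
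\begin{equation}\label{eq:good}
\lambda K\to0,\qquad e^{c/\lambda^2}I\to0\quad\text{for every }c>0 .
\end{equation}
Fix $a$ and drop the indices $a,s$. Since $\|e_s\|_h^2\le2\mathcal E(1)$, the bounds~\eqref{eq:neuron} show that $|\zeta(\xi)|\le C\|\xi\|$ and that the functions $\zeta$ are equicontinuous at each point. Let $S=[-1/\lambda,1/\lambda]^{d+1}$, where we may assume $\lambda\le1$.

\emph{Outside the cube.}
Off $S$ we have $1+|\zeta|\le C\lambda\|\xi\|^2$. The entropy inequality $\int u\,dq\le\KL(q\|\gamma)+\log\int e^u\,d\gamma$, with $u=\|\xi\|^2/(4\sigma_0^2)$, gives
\begin{equation}\label{eq:outside}
\int_{S^c}(1+|\zeta|)\,dq\le C\lambda(1+K)\to0 .
\end{equation}

\emph{Inside the cube.}
Changing one coordinate at a time gives the Poincar\'e inequality
\[
\frac1{|S|}\int_S\int_S|f(\xi)-f(\xi')|\,d\xi\,d\xi'\le\frac2\lambda\sum_i\int_S|\partial_if|,
\qquad f\in W^{1,1}(S).
\]
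Apply it to $f=qe^V$, for which $\nabla f=e^Vq\,\nabla(\log q+V)$. Let $\mu$ be the probability density on $S$ proportional to $e^{-V}$. As $|V|\le C/\lambda^2$ on $S$,
\[
\int_S|q-q(S)\mu|
=\int_S\Bigl|f-\int f\,d\mu\Bigr|e^{-V}
\le e^{C/\lambda^2}\int_S\|\nabla f\|
\le e^{C'/\lambda^2}\sqrt I ,
\]
where the last step is Cauchy--Schwarz. We also have $|\zeta|\le C/\lambda$ on $S$. Hence~\eqref{eq:good} and~\eqref{eq:outside} give
\begin{equation}\label{eq:replace}
\int\zeta\,dq=q(S)\int\zeta\,d\mu+o(1),\qquad q(S)\to1 .
\end{equation}

\emph{Comparison with $\xi_0$.}
Given $\epsilon>0$, equicontinuity provides a fixed ball $O$ about $\xi_0$ on which $\zeta\le\zeta(\xi_0)+\epsilon$. Eventually $O\subset S$. Since $\mu\propto e^{-\zeta/\lambda}\gamma$ on $S$, the inequality $\KL(\mu\|\gamma)\ge0$ gives
\[
\int\zeta\,d\mu\le-\lambda\log\int_Se^{-\zeta/\lambda}\,d\gamma
\le\zeta(\xi_0)+\epsilon-\lambda\log\gamma(O).
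\]
Insert this in~\eqref{eq:replace}. The values $\zeta(\xi_0)$ are bounded, $\lambda\to0$, and $\epsilon$ is arbitrary, so the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:collapse}}

\begin{proof}
Let $\mathcal E_\infty\ge0$ be the limit of $\mathcal E$. Since $0\le J\le\mathcal E$, it suffices to show that $\mathcal E_\infty=0$. Along the times of Lemma~\ref{lem:neurons} we have $J\to\mathcal E_\infty$. Passing to a subsequence, we may assume that $e_s$ converges weakly in $L^2(p_h;\R^d)$ to some $e$. By definition,
\[
2J(q_s)+\langle e_s,D_h\rangle_h=\langle e_s,P_{q_s}\rangle_h=\frac12\sum_a\int\zeta_s^a\,dq_s^a .
\]
Apply the lemma with $\xi_0=\xi$ for one sign of $a$, and with $\xi_0=0$ for the other. Either sign may be chosen, so in the limit
\begin{equation}\label{eq:limit}
2\mathcal E_\infty+\langle e,D_h\rangle_h\le-\frac A2\,|\langle e,\phi_\xi\rangle_h|
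\qquad\text{for every }\xi .
\end{equation}

In particular, $\langle e,\phi_\xi\rangle_h$ is bounded in $\xi$. Replace $\xi$ by $t\xi$, divide by $t$, and let $t\to\infty$. Dominated convergence gives
\[
\int w^\top e(x)\operatorname{sign}(w^\top x+b)\,p_h(x)\,dx=0\qquad\text{for all }w,b .
\]
For $w\ne0$, consider the image of the finite signed measure $w^\top e\,p_h\,dx$ under $x\mapsto w^\top x$. It has no atoms. Letting $b\to\infty$ shows that its total mass is zero, and varying $b$ then shows that it vanishes on every half-line. So it is zero, and $w^\top\widehat{ep_h}(w)=0$ for all $w$, where the hat denotes the Fourier transform. By Fourier inversion, $\langle e,\nabla\chi\rangle_h=0$ for all $\chi\in C_c^\infty(\R^d)$.

Now $D_h=\nabla\Psi$ for the smooth $R$-Lipschitz function $\Psi=\frac12\|x\|^2+h\log p_h$. Take $\chi\in C_c^\infty$ equal to one near the origin. As $t\to\infty$, the gradients of $\chi(x/t)\Psi(x)$ stay uniformly bounded and converge pointwise to $D_h$. Hence $\langle e,D_h\rangle_h=0$, and~\eqref{eq:limit} gives $\mathcal E_\infty=0$.

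Finally, $F(q)\le2J(q)+\|D_h-\Pi\|_h^2$, and Proposition~\ref{prop:geometry} gives
\[
\|D_h-\Pi\|_h\le h\,(\E\|r_0(Z)\|^2)^{1/2}+Ch^{3/2}\le\sqrt{C_{\mathrm{geom}}}\,h
\]
for small $h$. The last assertion follows from $\E\|P_q(X)-\Pi(X)\|\le\sqrt{2F(q)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:refine}}

\begin{proof}
Put $u=\log(16/\delta)$, and decrease $h_0$ so that $h_0\le\kappa^2$.

\emph{The labels.}
By compactness, $p_h/p_{h_1}\le\Lambda$ on $\mathcal T$ for some finite $\Lambda$ and all $h\in[h_-,h_*]$. Theorem~\ref{thm:collapse} gives $\Lambda\|P_{q_s}-D_{h_1}\|_{h_1}^2\le h_-^3$ for all large $s$, and this determines the training-time threshold. On $\mathcal T$, Proposition~\ref{prop:geometry} gives $\|P-\Pi\|\le\|P_{q_s}-D_{h_1}\|+Ch_1$. Elsewhere $\|P-\Pi\|\le2R$. Since $h_1^2\le h^3$, the tail bound in~\eqref{eq:basic} yields $\|P-\Pi\|_h^2\le Ch^3$. Because $\|\Pi(X)-Z\|\le2\|X-Z\|$, it follows that
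\begin{equation}\label{eq:label}
\E\|P(X)-Z\|^2\le Ch,\qquad \E\|Y\|^2\le C/h,\qquad \|Y\|\le2R/h .
\end{equation}

\emph{A comparator.}
Extend $r_0$ to $\R^d$ by the integral in~\eqref{eq:source}. The extension is $BL_\sigma$-Lipschitz, since $v$ is standard Gaussian. Write
\[
f_h-r_0\circ P=\frac{\Pi-P}h
+\Bigl(\frac{D_h-\Pi}h-\E[r_0(Z)\mid X]\Bigr)
+\E[r_0(Z)-r_0(P(X))\mid X].
\]
By the preceding paragraph and~\eqref{eq:geometry}, each term has squared $L^2(p_h)$ norm at most $Ch$. Let $U_*$ have columns $m^{-1/2}c(\omega_j)$, so that $\|U_*\|\le B$. Then $U_*\psi$ is an average of $m$ i.i.d.\ elements of $L^2(p_h;\R^d)$ with norm at most $B\kappa$ and mean $r_0\circ P$. By (F2) and $m\ge u/h$, with probability at least $1-2e^{-u}$,
\begin{equation}\label{eq:comparator}
\mathcal R_h(U_*)\le Ch .
\end{equation}
Condition on such features.

\emph{The ridge fit.}
Let $\Sigma=\E[\psi\psi^\top]+hI_m$, and let $\widehat\Sigma$ be its empirical version. Apply (F3) to $\Sigma^{-1/2}(\psi\psi^\top+hI_m)\Sigma^{-1/2}$, with $L=2\kappa^2/h$. Since $n\ge8L(u+\log m)$, we have $\widehat\Sigma\succeq\Sigma/2$ with probability at least $1-e^{-u}$.

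Let $W=(Y-U_*\psi(X))\psi(X)^\top$. By~\eqref{eq:label}, both $\|W\|$ and $\E\|W\|^2$ are at most $C/h$. Since $u/(nh)\le C$, (F2) gives $\|\overline W-\E W\|^2\le Cu/(nh)$ with probability at least $1-2e^{-u}$.

Put $\Delta=\widehat U_h-U_*$ and $N^2=\langle\Delta,\Delta\Sigma\rangle=\|\Delta\psi\|_h^2+h\|\Delta\|^2$. The normal equation of~\eqref{eq:ridge} is $\Delta\widehat\Sigma=\overline W-hU_*$. Pairing it with $\Delta$, and using $\E[Y\mid X]=f_h(X)$, gives
\begin{align*}
\tfrac12N^2
&\le\langle\Delta,\overline W-\E W\rangle+\langle\Delta\psi,f_h-U_*\psi\rangle_h-h\langle\Delta,U_*\rangle\\
&\le N\Bigl(h^{-1/2}\|\overline W-\E W\|+\mathcal R_h(U_*)^{1/2}+B\sqrt h\Bigr).
\end{align*}
With~\eqref{eq:comparator}, this yields $\mathcal R_h(\widehat U_h)\le2\mathcal R_h(U_*)+2N^2\le C(h+u/(nh^2))$. The total failure probability is at most $5e^{-u}<\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sample}}

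\begin{proof}
Given the training data, each score below is $-x/h$ plus a bounded Lipschitz function, uniformly on its time interval. So the reverse SDEs are well posed and Novikov's condition holds. We use repeatedly that applying the same Markov kernel to two laws does not increase their total variation distance.

\emph{High noise.}
The densities $\widehat p_{h(t)}$ solve the Fokker--Planck equation of the reverse SDE driven by their own score. That SDE therefore carries $\widehat p_{h_T}$ to $\widehat p_{h_*}$. Pinsker's inequality for each mixture component gives
\[
\TV\bigl(\mathcal N(0,h_TI_d),\widehat p_{h_T}\bigr)\le\tfrac12R\sqrt{(1-h_T)/h_T}\le h_*/2 .
\]
Hence the law of the sampler at $t_{\max}$ is within $h_*/2$ of $\widehat p_{h_*}$.

Take $h=h_*$, and let $g_z$ be the density of $\mathcal N(\alpha z,hI_d)$. Partition $\M$ into at most $A_{\mathrm{cov}}h^{-k/2}$ cells of diameter at most $2\sqrt h$, and discard the null cells. Let $\pi_j$ be the mass of cell $j$, and let $\E_j$ denote expectation over independent $Z,Z'$ conditioned on that cell. Jensen's inequality gives $\pi_j/p_h\le1/\E_jg_{Z'}\le\E_j[1/g_{Z'}]$. Completing the square gives $\int g_z^2/g_{z'}=e^{\alpha^2\|z-z'\|^2/h}\le e^4$ within a cell. By Cauchy--Schwarz,
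\[
\E\,\TV(\widehat p_h,p_h)^2
\le\int\frac{\operatorname{Var}\widehat p_h}{p_h}
\le\frac1n\sum_j\pi_j\int\frac{\E_jg_Z^2}{p_h}
\le\frac1n\sum_j\E_j\int\frac{g_Z^2}{g_{Z'}}
\le\frac{e^4A_{\mathrm{cov}}}{nh^{k/2}} .
\]
This is at most $C\delta h_*^2$ by~\eqref{eq:sizes}. By Markov's inequality, with probability at least $1-\delta/2$ the law of the sampler at $t_{\max}$ is within $Ch_*$ of $p_{h_*}$.

\emph{Low noise.}
The density $p_h$ factors over $E\oplus E^\perp$, and the $E^\perp$ component of $\widehat s$ is exact. The mean squared score error is therefore the risk $\mathcal R_h=\mathcal R_h(\widehat U_h)$ computed in $E$. It is jointly measurable in $h$ and the data, by the normal equation.

Apply Theorem~\ref{thm:refine} in $E$ with failure probability $h_-^3/n$. By~\eqref{eq:sizes}, $\log(16n/h_-^3)\le C\log n\le Cnh_*^3$. So, for each $h\in[h_-,h_*]$, we have $\mathcal R_h\le C_0h_*$ except with probability $h_-^3/n$. Comparison with $U=0$ in~\eqref{eq:ridge} shows that always $\|\widehat U_h\|^2\le4R^2/h^3$, and thus $\mathcal R_h\le C/h^3$. It follows that
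\[
\E\int_{h_-}^{h_*}(\mathcal R_h-C_0h_*)_+\,dh\le\frac{Ch_*}n\le C\delta h_*^2 .
\]
With probability at least $1-\delta/2$, therefore, $\int_{h_-}^{h_*}\mathcal R_h\,dh\le Ch_*^2$. Start the exact and the estimated reverse SDE from $p_{h_*}$. By Girsanov's theorem, the relative entropy of the first path law with respect to the second is
\[
\frac12\int_{t_{\min}}^{t_{\max}}\beta(t)\,\mathcal R_{h(t)}\,dt
=\frac12\int_{h_-}^{h_*}\frac{\mathcal R_h}{1-h}\,dh\le Ch_*^2 .
\]
By Pinsker's inequality, their terminal laws are within $Ch_*$ in total variation.

\emph{Output.}
On the intersection of the two events, $\TV(p_{\mathrm{gen}},\Theta_\#p_{h_-})\le Ch_*$. Both laws are supported in $B(0,R)$, so a maximal coupling gives $W_2(p_{\mathrm{gen}},\Theta_\#p_{h_-})\le2R\sqrt{Ch_*}$. For $X$ at noise level $h_-$, projection onto the ball does not increase the distance to $Z$, so
\[
W_2(\Theta_\#p_{h_-},p_0)^2\le\E\|\Theta(X)-Z\|^2\le\frac{h_-\dim E}{1-h_-}\le g(k)\,h_* .
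\]
The triangle inequality completes the proof.
\end{proof}

\end{document}
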